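# Convergence toward Substationary Points: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdivision method of Dellnitz, Schütze, and Hestermeyer rests on the theorem that descent iterations with Armijo or Powell stepsizes accumulate only at substationary points. We derive this theorem from one slope inequality, for continuously differentiable objectives. Two assumptions are made explicit: the usual angle condition holds for the functions tested in the line search, and the objective values converge, as they do if no objective increases or if the iterates converge. Examples show that neither can be omitted. We also prove that the method covers the substationary set. The further claim that the coverings converge to this set whenever it is bounded and connected is false. We prove convergence instead when the set is nonempty, bounded, and consists of local weak Pareto points, for descent maps with bounded stepsizes and uniform sufficient decrease.

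**Key Words.** Multiobjective optimization, Pareto sets, line search, subdivision techniques.

## 1. Introduction

When a design is judged by several conflicting criteria $f_1,\dots,f_k$, one would like to see all the optimal compromises before choosing among them. For smooth unconstrained problems, they lie in the set $\mathcal S$ of substationary points, at which some convex combination of the gradients vanishes. Dellnitz, Schütze, and Hestermeyer (Ref. 1) approximate $\mathcal S$ by combining a descent iteration with the subdivision of boxes. Their theory consists of one basic result and two corollaries:

- **(I)** Every accumulation point of the descent iteration with Armijo or Powell stepsizes belongs to $\mathcal S$ (Proposition 3.1 there).
- **(II)** The subdivision procedure, started on a compact neighborhood of $\mathcal S$, always covers $\mathcal S$ (Corollary 3.1 there).
- **(III)** If $\mathcal S$ is bounded and connected, the coverings converge to $\mathcal S$ in the Hausdorff distance (Corollary 3.2 there, restated as Theorem 4.2 of Ref. 2).

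Results of type (I) go back to Mukai (Ref. 3) and to Fliege and Svaiter (Ref. 4). The multiobjective proofs known to us follow two routes. The first uses the continuity of the steepest descent subproblem, extracts subsequences, and distinguishes whether or not the stepsizes tend to zero; see Refs. 4–5. The second assumes Lipschitz gradients, proves a stepsize bound for the rule at hand, and sums the decreases; see Ref. 6 for Armijo steps and Refs. 7–8 for Powell (that is, Wolfe) steps. Armijo steps along general directions are studied in Ref. 9. The proof in Ref. 1 quotes a decrease estimate from the scalar theory, passes to a limit of the weight vectors, and then treats two cases.

Here we prove (I) from a single inequality on a ball, which settles both stepsize rules at once. The argument needs no quoted stepsize estimate, Lipschitz constant, or summation, and no limit of weights, directions, or stepsizes. Its ingredients are classical: the comparison of slopes comes from Wolfe (Ref. 10), and the use of a locally uniform decrease near a nonstationary point from Polak (Ref. 11). The statement in Ref. 1 does not say which functions the line search tests, and its proof treats the whole sequence as convergent. We cover the setting of that proof as well as the usual componentwise line search, and we show that two looser readings of (I) are false.

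Statement (II) follows by a short induction. Statement (III) cannot be proved as printed, since it fails for two coercive analytic objectives in the plane. We have not seen this failure recorded. We prove a replacement, for maps with bounded stepsizes and uniform sufficient decrease, in which local weak optimality of the points of $\mathcal S$ takes the place of connectedness. For these parts, we adapt the invariance arguments of Refs. 12–13 and the use of backward orbits familiar from gradient systems (Ref. 14). No result from the references is assumed.

Section 2 fixes the notation. Section 3 contains the convergence proofs and the counterexample to (III). Section 4 examines the assumptions in (I).

## 2. Theoretical Background

### 2.1. Pareto Optimality

Throughout, $F=(f_1,\dots,f_k):\mathbb R^n\to\mathbb R^k$ is continuously differentiable, with Jacobian $DF$. We use Euclidean norms and the induced matrix norm. The relations $<_p$ and $\le_p$ are understood componentwise. Let

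$$\Delta=\Big\{b\in[0,1]^k:\sum_i b_i=1\Big\},\qquad F_b=b^TF\quad(b\in\Delta).$$

**Definition 2.1.**

(a) A point $x$ is *substationary* if $\nabla F_b(x)=0$ for some $b\in\Delta$. These points form the set $\mathcal S$.

(b) A point $x$ is a *local weak Pareto point* if it has a neighborhood containing no $y$ with $F(y)<_pF(x)$.

**Descent Direction.** As in Refs. 1 and 15, let $q(x)$ be the shortest vector in the compact convex set $\{\nabla F_b(x):b\in\Delta\}$. Thus $\mathcal S$ is the zero set of $q$. On $[0,1]$, the function $t\mapsto\|q(x)+t(\nabla f_i(x)-q(x))\|^2$ is smallest at $t=0$. Differentiating there gives

$$\nabla f_i(x)^Tq(x)\ge\|q(x)\|^2,\qquad i=1,\dots,k. \tag{1}$$

Since $\|b\|\le1$ on $\Delta$, we also have

$$\|\nabla F_b(x)-\nabla F_b(y)\|\le\|DF(x)-DF(y)\|. \tag{2}$$

Hence $\|q(x)\|=\min_b\|\nabla F_b(x)\|$ is continuous in $x$. We need no other regularity of $q$. (Contrary to Theorem 2.2 of Ref. 1, $q$ need not be locally Lipschitz continuous; see Ref. 16.)

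### 2.2. Subdivision Algorithm

Let $D\subset\mathbb R^n$ be compact, let $g_1,\dots,g_s:D\to\mathbb R^n$ be maps, and let $(\ell_m)$ be a sequence in $\{1,\dots,s\}$. Starting from $Q_0=D$, the algorithm performs two steps for $m=1,2,\dots$:

(i) *Subdivision.* Write $Q_{m-1}$ as a finite union of sets, called boxes, of diameter at most $d_m$, where $d_m\to0$.

(ii) *Selection.* Let $Q_m$ be the union of the boxes that meet $g_{\ell_m}(Q_{m-1})$.

This includes the procedure of Ref. 1. We denote the Hausdorff distance by $d_H$.

## 3. Convergence toward Substationary Points

Consider the iteration

$$x_{j+1}=x_j+h_jp_j,\qquad j=0,1,\dots, \tag{3}$$

which stays at $x_j$ if $x_j\in\mathcal S$. Fix constants $\sigma,\tau,\bar h>0$, $0<\beta<1$, and $0<\mu<\nu<1$. At a point $x_j\notin\mathcal S$, the line search tests the functions $F_b$ for $b$ in a nonempty set $W_j\subset\Delta$. The direction satisfies the angle and length conditions

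$$-\nabla F_b(x_j)^Tp_j\ge\sigma\|q(x_j)\|\,\|p_j\|\quad(b\in W_j),\qquad \|p_j\|\ge\tau\|q(x_j)\|. \tag{4}$$

A number $h>0$ is *acceptable* if

$$F_b(x_j+hp_j)\le F_b(x_j)+\mu h\nabla F_b(x_j)^Tp_j\quad\text{for all }b\in W_j. \tag{5}$$

The stepsize $h_j$ is acceptable and obeys one of the following rules.

**Armijo Rule.** Either $h_j\ge\bar h$, or some $h\in(0,h_j/\beta]$ is not acceptable. The standard instance is *backtracking*, which takes the first acceptable number among $\bar h,\beta\bar h,\beta^2\bar h,\dots$.

**Powell Rule.** For some $b\in W_j$, we have $\nabla F_b(x_j+h_jp_j)^Tp_j\ge\nu\nabla F_b(x_j)^Tp_j$.

Two choices of $W_j$ are of interest.

(a) *Weighted search.* Take $W_j=\{a_j\}$, where $\nabla F_{a_j}(x_j)=q(x_j)$. Then (4) is exactly the condition on the directions in Ref. 1, and this is the line search behind inequality (8) of that article.

(b) *Componentwise search.* Let $W_j$ consist of the $k$ unit vectors, as in Refs. 2 and 4. Then no objective increases. By (1), the direction $p_j=-q(x_j)$ satisfies (4) with $\sigma=\tau=1$.

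**Proposition 3.1.** Let $x^*$ be an accumulation point of a sequence generated as above. If $(F(x_j))$ converges, then $x^*$ is substationary. This applies whenever no objective increases along the sequence, hence always in case (b), and whenever $x_j\to x^*$.

**Proof.** Suppose that $\varepsilon=\|q(x^*)\|/2>0$. Choose $r>0$ so that, for all $x,y$ within distance $2r$ of $x^*$,

$$\|q(x)\|\ge\varepsilon,\qquad\|DF(x)-DF(y)\|<(1-\nu)\sigma\varepsilon.$$

Take any of the infinitely many $j$ with $\|x_j-x^*\|\le r$. For $b\in W_j$ and $0<h\le r/\|p_j\|$, (2) and (4) give

$$\nabla F_b(x_j+hp_j)^Tp_j<\nabla F_b(x_j)^Tp_j+(1-\nu)\sigma\varepsilon\|p_j\|\le\nu\nabla F_b(x_j)^Tp_j. \tag{6}$$

So no such $h$ satisfies the Powell rule. Integrating (6) and using $\mu<\nu$ shows that every such $h$ is acceptable. Under either rule, therefore, $h_j\|p_j\|\ge\rho:=\min(\beta r,\bar h\tau\varepsilon)$. By (4) and (5),

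$$\|F(x_j)-F(x_{j+1})\|\ge F_b(x_j)-F_b(x_{j+1})\ge\mu\sigma\varepsilon\rho,$$

which contradicts the convergence of $(F(x_j))$.

The last assertion holds because $F$ is continuous and a monotone real sequence with an accumulation point converges. $\square$

The Lipschitz and boundedness assumptions of Ref. 1 were not used.

We turn to the subdivision algorithm for the maps

$$g_\ell(x)=x-h_\ell\,q(x),\qquad\ell=1,\dots,s. \tag{7}$$

(The direction printed as $q$ in Ref. 1 has to be read as $-q$.) The stepsizes $h_\ell>0$ may be constant or may depend on $x$.

**Lemma 3.1.** If $K\subset D$ and $K\subset g_\ell(K)$ for every $\ell$, then $K\subset Q_m$ for every $m$.

**Proof.** We have $K\subset Q_0$. If $K\subset Q_{m-1}$, then every point of $K$ lies both in a box of step $m$ and in $g_{\ell_m}(Q_{m-1})$. That box is therefore kept. $\square$

The maps (7) fix every point of $\mathcal S$, so the choice $K=\mathcal S$ yields (II).

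**Corollary 3.1.** If $\mathcal S\subset D$, then $\mathcal S\subset Q_m$ for every $m$, whatever the stepsizes in (7).

The same lemma refutes (III).

**Example 3.1.** For $x=(u,v)\in\mathbb R^2$, let

$$V(x)=\tfrac12\|x\|^2-\log(1+\|x\|^2),\qquad f_1=V+u,\qquad f_2=V-u.$$

Both objectives are analytic, tend to infinity with $\|x\|$, and have globally Lipschitz gradients. With $\psi=(\|x\|^2-1)/(\|x\|^2+1)$, the convex combinations of the gradients are the vectors

$$(\psi u+t,\ \psi v),\qquad|t|\le1.$$

Thus $\mathcal S=\{\psi v=0,\ |\psi u|\le1\}$. On the axis $v=0$, the quantity $|\psi u|$ is at most $1$ for $|u|\le1$, and it increases from $0$ to infinity for $|u|\ge1$. Hence $\mathcal S$ is the union of the unit circle and a segment $[-\lambda,\lambda]\times\{0\}$ with $\lambda>1$. This set is compact and connected.

Any compact neighborhood $D$ of $\mathcal S$ contains a segment $K=\{0\}\times[0,\eta]$ with $0<\eta\le1/2$. On $K$, we have $\psi<0$ and, for any constant stepsizes,

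$$g_\ell(0,v)=\big(0,(1-h_\ell\psi)v\big).$$

This map fixes the origin and moves $(0,\eta)$ upward. By the intermediate value theorem, $K\subset g_\ell(K)$. Lemma 3.1 gives $(0,\eta)\in Q_m$, and so

$$d_H(\mathcal S,Q_m)\ge\eta\qquad\text{for all }m.$$

Backtracking gives the same result. On the axis $u=0$, every $F_b$ equals $V(0,v)$, which is concave near $v=0$. For small $\eta$, the first trial $\bar h$ is therefore acceptable throughout $K$, and the argument above applies.

**Remark 3.1.**

(a) The set $\mathcal S$ above is not simply connected, so it also contradicts the assertion of trivial homotopy in Remark 3.1 of Ref. 1.

(b) Statement (III) remains false if the $g_\ell$ are required to be diffeomorphisms. Take $f_1=f_2=x-\arctan x$ on $\mathbb R$ and constants $h_\ell\le1$. Then $\mathcal S=\{0\}$, each $g_\ell(x)=x-h_\ell x^2/(1+x^2)$ is a diffeomorphism, and Lemma 3.1 applies to $K=[-\eta,0]\subset D$.

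In both examples, all objectives can be improved arbitrarily close to a substationary point. For suitable stepsizes, excluding this is enough.

**Proposition 3.2.** Let $\emptyset\ne\mathcal S\subset D$, and suppose that every point of $\mathcal S$ is a local weak Pareto point. Suppose that there are $c,C>0$ such that, whenever $y\in D$ and $z=g_\ell(y)$ for some $\ell$,

$$\|z-y\|\le C\|q(y)\|,\qquad f_i(z)\le f_i(y)-c\|q(y)\|^2\quad(i=1,\dots,k). \tag{8}$$

Then $d_H(\mathcal S,Q_m)\to0$.

**Proof.** The compact sets $\overline{Q_m}$ decrease and contain $\mathcal S$. Hence they converge in the Hausdorff distance to their intersection $A\supset\mathcal S$. We have to show that $A\subset\mathcal S$.

Let $z\in A$. For every $m\ge1$, the point $z$ lies in the closure of a selected box, so there is $y_m\in Q_{m-1}$ with $\|g_{\ell_m}(y_m)-z\|\le d_m$. An accumulation point $y$ of $(y_m)$ belongs to $A$, and by continuity the pair $y,z$ satisfies (8). If $z\notin\mathcal S$, then $y\notin\mathcal S$, since otherwise (8) would force $z=y$.

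Starting from a point $z_0\in A\setminus\mathcal S$, we thus obtain a sequence $(z_j)$ in $A\setminus\mathcal S$ with

$$f_i(z_{j+1})-f_i(z_j)\ge c\|q(z_{j+1})\|^2>0,\qquad i=1,\dots,k.$$

Let $z^*$ be an accumulation point. Each $f_i(z_j)$ increases strictly to $f_i(z^*)$. Hence $q(z_j)\to0$, and $z^*\in\mathcal S$. But $F(z_j)<_pF(z^*)$ for all $j$, so $z^*$ is not a local weak Pareto point. This is a contradiction. $\square$

**Corollary 3.2.** Let the gradients $\nabla f_i$ be Lipschitz continuous with constant $L>0$. Let the stepsizes in (7) be constants in $(0,2/L)$, or let them be found by componentwise backtracking. If $\emptyset\ne\mathcal S\subset D$ and $\mathcal S$ consists of local weak Pareto points, then $d_H(\mathcal S,Q_m)\to0$. The optimality assumption holds for all convex objectives.

**Proof.** By the Lipschitz bound and (1),

$$\begin{aligned}f_i(y-hq(y))&\le f_i(y)-h\nabla f_i(y)^Tq(y)+\tfrac12Lh^2\|q(y)\|^2\\&\le f_i(y)-h(1-Lh/2)\nabla f_i(y)^Tq(y).\end{aligned}$$

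Together with (1), this gives (8) for constant stepsizes in $(0,2/L)$. It also shows that every positive $h\le2(1-\mu)/L$ is acceptable. Backtracking therefore returns a stepsize between $\min(\bar h,2\beta(1-\mu)/L)$ and $\bar h$, and (8) follows from (1) and (5).

For convex objectives, a substationary point minimizes some $F_b$, so no point improves all the objectives strictly. $\square$

**Remark 3.2.**

(a) The value $2/L$ cannot be admitted. For $f_1=f_2=x^2/2$ and $h_\ell=2$, we have $g_\ell(x)=-x$, and no part of $D=[-1,1]$ is ever removed.

(b) There is no conflict with Examples 2.1 and 3.1 of Ref. 1, where the gap in $\mathcal S=[0,1]\cup[1.5,2]$ is never removed. On that gap, both derivatives have the same constant sign. One of its endpoints is therefore not a local weak Pareto point.

## 4. Examples Concerning the Assumptions

The following examples are not needed for the proofs. They show why (I) has to be read as in Proposition 3.1. Both have Lipschitz gradients and bounded iterates, and every $p_j$ is a descent direction for all the objectives.

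**Example 4.1. Convergence of the Objective Values.** Let $f_1:\mathbb R\to\mathbb R$ have a bounded second derivative and satisfy

$$f_1(x)=2x+\tfrac32x^2-x^3\quad\text{for }|x|\le2,$$

and let $f_2(x)=f_1(-x)$. Use the weighted search with $p_j=-q(x_j)$, $\bar h=1$, and $\mu\le1/2$.

At $x_0=1$, we have $f_1'=2$ and $f_2'=4$. Thus $p_0=-2$, and the tested function is $f_1$. The stepsize $1$ leads to $x_1=-1$. It is acceptable and satisfies both rules, since

$$f_1(1)-f_1(-1)=2\ge4\mu,\qquad f_1'(-1)p_0=8>0.$$

By symmetry, the next step returns to $1$. Neither point is substationary. So the convergence of $(F(x_j))$ cannot be omitted from Proposition 3.1. In particular, for the weighted search, the reduction to a convergent sequence in Ref. 1 is an additional assumption.

**Example 4.2. The Angle Condition.** Suppose that all the objectives are tested, but that the angle condition is imposed only with respect to $q(x_j)$. For $x=(u,v)$, let

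$$f_1=u,\qquad f_2=\tfrac12\|x\|^2,\qquad x_0=(2,2),$$

and choose

$$p_j=(-v_j,u_j)-\varepsilon_jx_j,\qquad\varepsilon_j=2^{-j-4}.$$

On the closed unit disc $U$ around $x_0$, we have $u,v\ge1$, $\|x\|<4$, and $q=(1,0)$. If $x_j\in U$, then

$$-q(x_j)^Tp_j\ge1,\qquad1\le\|p_j\|\le5,\qquad\nabla f_2(x_j)^Tp_j=-\varepsilon_j\|x_j\|^2<0.$$

The direction conditions of Ref. 1 thus hold with $\sigma=1/5$ and $\tau=1$. However, any stepsize that does not increase $f_2$ satisfies

$$h_j\|p_j\|\le2\varepsilon_j\|x_j\|^2/\|p_j\|\le8\varepsilon_j,$$

because $\|p_j\|\ge\|x_j\|$. Since $\sum_j8\varepsilon_j=1$, the iterates remain in $U$ and converge, although $U$ contains no substationary point. Related failures of conjugate gradient methods are given in Ref. 8.

## 5. Conclusions

Near a point that is not substationary, inequality (6) prevents both the Armijo rule and the Powell rule from taking short steps along directions satisfying (4). This proves the basic result of Ref. 1 whenever the objective values converge. The covering property uses only that substationary points are fixed. Connectedness of $\mathcal S$ does not make the coverings converge to $\mathcal S$, whereas local weak Pareto optimality does, for a nonempty $\mathcal S\subset D$ and maps satisfying (8). We do not claim that this condition is necessary.
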